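# Approximating the Full Chvátal–Gomory Closure of Min-Closed Systems: Optimal Sum-of-Squares Levels and Hardness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Huber and Mastrolilli showed that a constant level of the sum-of-squares (SoS) hierarchy approximates the first Chvátal–Gomory (CG) closure of a $k$-slack bounded Horn system, provided that the nonzero multipliers are bounded away from zero. We remove this restriction and allow arbitrary min-closed rows: level $(k+1)d$ approximates the full first closure within a factor $1+1/d$. Both the level and the factor are optimal. If all unit vectors are feasible, we obtain a polynomial-time approximation scheme for every fixed rank.

We also show that the slack assumption cannot be dropped. For packing rows combined with implications $x\le y$, SoS loses a factor $\Omega(n^{1/4})$ at level $\Omega(n^{1/4})$. For unrestricted generalized Horn rows, no polynomial-time algorithm achieves a factor $2^{(\log n)^{1-\eta}}$, unless the closest vector problem can be approximated within a polynomial factor in quasi-polynomial time.

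**Keywords:** Chvátal–Gomory closure, sum of squares, Horn constraints, approximation schemes

## 1 Introduction

Cutting planes are a standard means of tightening the linear relaxation of a binary integer program. The basic rule, due to Gomory and Chvátal, rounds down the right-hand side of a valid inequality whose left-hand side has integer coefficients (see [3]).

**Definition 1 (CG Closure).** For $A\in\mathbb Z^{m\times n}$ and $b\in\mathbb Z^m_{\ge0}$, let $P=\{x\in[0,1]^n:Ax\le b\}$ and $\mathcal F=P\cap\{0,1\}^n$. A *CG cut* of a nonempty polytope $R$ is an inequality
$$w^\top x\le\Big\lfloor\max_{y\in R}w^\top y\Big\rfloor,\qquad w\in\mathbb Z^n .$$
Put $P^{(0)}=P$, and let $P^{(t+1)}$ consist of the points of $P^{(t)}$ that satisfy all CG cuts of $P^{(t)}$.

Each $P^{(t)}$ is a polytope containing $\mathcal F$, and hence the origin. For an objective $c$, let $\mathrm{OPT}$ and $\mathrm{OPT}^{(t)}$ be the maxima of $c^\top x$ over $\mathcal F$ and over $P^{(t)}$. Computing $\mathrm{OPT}^{(1)}$ is NP-hard already for packing problems [5], so one asks for a bound of nearly the same strength. An *$\alpha$-approximation of the $t$-th closure* is a number $U$ with
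$$\mathrm{OPT}\le U\le\alpha\,\mathrm{OPT}^{(t)}.$$
A *polynomial-time approximation scheme* (PTAS) achieves $\alpha=1+\varepsilon$ in polynomial time for each fixed $\varepsilon>0$.

Such schemes are known in two monotone settings. Bienstock and Zuckerberg [1] gave one for set cover at every fixed rank. Mastrolilli [15] did the same for packing problems, using the SoS hierarchy. Eisenbrand, Fiorini, Rohwedder and Wei [5] recently showed that linear programs suffice for packing.

Huber and Mastrolilli [8] took up rows of mixed sign. They considered rows with a single negative coefficient, whose magnitude is at most $k$ times the right-hand side. Their scheme competes with the rank-one cuts whose nonzero row multipliers lie in $[1/f,1]$, and its SoS level grows with $f$. It therefore gives no guarantee against $P^{(1)}$ itself. This paper supplies that guarantee and determines how far it extends.

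## 2 Problem Setting and Overview of Results

### 2.1 Min-Closed Systems and Slack

We write $a^+=\max(a,0)$ and $a^-=\max(-a,0)$.

**Definition 2 (Min-Closed and Generalized Horn Rows).** A row is *min-closed* if its set of Boolean solutions is closed under coordinatewise minimum. A *generalized Horn row* has integer coefficients, at most one of them negative, and a nonnegative integer right-hand side.

Generalized Horn rows are min-closed [8]. The converse fails, as $4x-y_1-y_2\le2$ shows.

**Assumption 3 ($k$-Slack Boundedness).** For an integer $k\ge1$, every row $\ell$ of $Ax\le b$ is min-closed and satisfies $\sum_iA_{\ell i}^-\le k\,b_\ell$.

For generalized Horn rows this is the assumption of [8]. Let $\mathrm{SoS}_D\subseteq P$ be the set of first-moment vectors of the level-$D$ SoS relaxation, and let $\mathrm{OPT}_D$ be the maximum of $c^\top x$ over it. Levels are counted as in [8]; see Appendix A.

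Let $P^{(1)}_{\Lambda_f}\supseteq P^{(1)}$ be the closure obtained with row multipliers in $\Lambda_f=\{0\}\cup[1/f,1]$. The main theorem of [8] concerns $k$-slack bounded generalized Horn systems and $c\ge0$. It states that $\mathrm{OPT}_D$ is at most $1+\varepsilon$ times the optimum over $P^{(1)}_{\Lambda_f}$, for some $D=O((k+f)/\varepsilon)$. That paper leaves the following open.

**Question 4 (Huber and Mastrolilli [8]).** Is there a PTAS for the first closure of an arbitrary system of min-closed rows? Is there one when zero-capacity implications $x-y\le0$ are present, and can it be based on SoS?

### 2.2 Our Results

**Theorem 5 (SoS Approximation of the Full CG Closure).** *Let the system satisfy Assumption 3, and let $d\ge1$ be an integer.*

1. *If $D=(k+1)d$, then $\frac d{d+1}\mathrm{SoS}_D\subseteq P^{(1)}$. Hence, for every $c\in\mathbb R^n$,*
$$\mathrm{OPT}\le\mathrm{OPT}_D\le\Big(1+\frac1d\Big)\mathrm{OPT}^{(1)}.$$
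2. *Suppose also that all unit vectors lie in $\mathcal F$. If $t\ge1$ and $D=2^{t-1}(k+1)d$, then $\big(\frac d{d+1}\big)^t\mathrm{SoS}_D\subseteq P^{(t)}$. Hence $\mathrm{OPT}\le\mathrm{OPT}_D\le(1+1/d)^t\,\mathrm{OPT}^{(t)}$.*

Part 2 applies, with $k=1$, to every Horn formula whose clauses have at least two premises.

**Remark 6 (Comparison with the Restricted Closure).** Part 1 implies the theorem of [8] for all $f$ simultaneously, at level $(k+1)\lceil1/\varepsilon\rceil$. The new guarantee can be stronger by an unbounded factor. To see this, take a system with all $b_\ell\ge1$ and multiply its rows by an integer $R>f$. A $\Lambda_f$-cut that uses one of these rows has right-hand side at least $R/f$ before rounding, so $(1-f/R)P\subseteq P^{(1)}_{\Lambda_f}$. The closure $P^{(1)}$ is unchanged, and $\mathrm{OPT}^{(0)}/\mathrm{OPT}^{(1)}$ is unbounded on the instances of Theorem 8(2).

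**Remark 7 (Running Time).** We use the following result of Mastrolilli [16, Theorem 1.1(ii)], at total degree $2D+2$. For fixed $D$, given a feasible system of min-closed rows, a rational $c$ and a rational $\delta>0$, one can compute in polynomial time a rational $x\in\mathrm{SoS}_D$ with $c^\top x\ge\mathrm{OPT}-\delta$.

Scale $c$ to be integral, and replace $x$ by $0$ if $c^\top x<0$. Since $\mathrm{OPT}$ is a nonnegative integer, $c^\top x\ge(1-\delta)\mathrm{OPT}$. Choose $d$ and $\delta$ with $(1+1/d)^t\le(1-\delta)(1+\varepsilon)$. In either case of Theorem 5, the point $\hat x=(\frac d{d+1})^tx$ lies in $P^{(t)}$, and $U=c^\top x/(1-\delta)$ satisfies
$$\mathrm{OPT}\le U\le(1+\varepsilon)\,c^\top\hat x\le(1+\varepsilon)\,\mathrm{OPT}^{(t)}.$$
Thus both parts give a PTAS.

Next we show that part 1 is exact for all $k$ and $d$, and that the level in part 2 must be exponential in $t$.

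**Theorem 8 (Optimality of the Levels).** *Let $k,d,t\ge1$. Each of the following holds for some $k$-slack bounded generalized Horn instance.*

1. *$\mathrm{OPT}_D>\alpha\,\mathrm{OPT}^{(1)}$ at level $D=(k+1)(d+1)-1$, for any prescribed $\alpha<1+1/d$.*
2. *$\mathrm{OPT}_k>\alpha\,\mathrm{OPT}^{(1)}$ with $c\ge0$, for any prescribed $\alpha$.*
3. *All unit vectors are feasible and $\mathrm{OPT}_D>\alpha\,\mathrm{OPT}^{(t)}$ at level $D=2^{t-1}$, for any prescribed $\alpha<2$.*

In particular, the worst ratio is infinite at level $k$ and equals $2$ at level $k+1$.

The last two theorems answer Question 4 in the negative. The answer is unconditional for the SoS relaxation, and rests on a lattice assumption for general algorithms. Both theorems also show that the extra hypothesis in Theorem 5(2) cannot be omitted, already at rank two.

**Theorem 9 (SoS Fails on Implications).** *For every odd prime $q$ there is an instance with $n=q^4+q^3+q^2$ variables and $c\in\{0,1\}^n$, consisting of packing rows of polynomial encoding length and rows $x-y\le0$, such that*
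$$\mathrm{OPT}_{(q-1)/2}\ge q^3/2\qquad\text{and}\qquad\mathrm{OPT}^{(1)}\le q^2 .$$
*The same bounds, with $\mathrm{OPT}^{(2)}$ in place of $\mathrm{OPT}^{(1)}$, hold for a $1$-slack bounded generalized Horn instance.*

In $\mathrm{GapCVP}_\gamma$ one is given a nonsingular $G\in\mathbb Z^{N\times N}$, a target $\tau\in\mathbb Z^N$ and an integer $\rho\ge1$. The task is to decide whether the Euclidean distance from $\tau$ to $G\mathbb Z^N$ is at most $\rho$ (yes) or exceeds $\gamma\rho$ (no). No quasi-polynomial algorithm is known for any polynomial $\gamma$.

**Theorem 10 (Hardness Without Slack).** *Fix $\eta\in(0,1)$. Suppose that a $2^{(\log n)^{1-\eta}}$-approximation can be computed in quasi-polynomial time, for objectives $c\ge0$, for either of the following:*

1. *the first closure of generalized Horn systems with at most five variables per row and all entries of $A$ and $b$ at most $5$ in absolute value;*
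2. *the second closure of $3$-slack bounded generalized Horn systems.*

*Then $\mathrm{GapCVP}_{35N^{5/2}}$ can be solved in quasi-polynomial time.*

Del Pia [4] has shown that 0/1 programming over general polytopes of Chvátal rank one is as hard as lattice problems. The new part of Theorem 10 is the transfer of lattice hardness to Horn rows, with a nonnegative objective and a large multiplicative gap.

### 2.3 Paper Organization

Section 3 proves an exactness criterion for SoS that depends only on the positive coefficients of a cut. Section 4 deduces Theorem 5. Section 5 proves Theorems 8 and 9, and Section 6 proves Theorem 10. Section 7 lists open problems. The appendices contain the SoS background and the lattice step of the reduction.

## 3 The Positive Support and SoS Exactness

The certificate in [8] spends one level for each negative coefficient of a cut, and the restriction on the multipliers keeps the number of these coefficients bounded. We show that min-closedness handles all negative coefficients at once. The first lemma is related to the constant-degree SoS derivation of Boolean propagation in [16].

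Throughout this section, all rows are min-closed and $\tilde{\mathbb E}$ is a level-$D$ pseudo-expectation. If $\deg p\le D$ and $\tilde{\mathbb E}[p^2]>0$, the *reweighted point*
$$y^p=\tilde{\mathbb E}[p^2x]\,/\,\tilde{\mathbb E}[p^2]$$
lies in $P$ (Remark 25).

**Lemma 11 (Rounding Down).** *If $\deg p\le D-1$ and $\tilde{\mathbb E}[p^2]>0$, then $\lfloor y^p\rfloor\in\mathcal F$.*

*Proof.* Let $O=\{i:y^p_i=1\}$. If $O=[n]$, then $y^p$ is itself a Boolean point of $P$. Otherwise put $p_j=p(1-x_j)$, so that $\tilde{\mathbb E}[p_j^2]=(1-y_j^p)\,\tilde{\mathbb E}[p^2]$. This is zero for $j\in O$ and positive for $j\notin O$.

Fix $j\notin O$. For $i\in O$, Cauchy–Schwarz gives
$$\tilde{\mathbb E}[p_j^2(1-x_i)]=\tilde{\mathbb E}[p_ip_j]=0 .$$
Also $p_j^2x_j=0$. Hence $y^{p_j}\in P$ lies on the face of the cube given by $x_j=0$ and $x_i=1$ for $i\in O$.

Now fix a row. For each $j\notin O$ it holds at a point of that face, and therefore at a vertex $z^j$ of the face. The coordinatewise minimum of the points $z^j$ is $\lfloor y^p\rfloor$, which satisfies the row by min-closedness. ∎

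Write $S(w)=\{i:w_i>0\}$ and $x_T=\prod_{i\in T}x_i$. The next proof combines Lemma 11 with the decomposition argument of Karlin, Mathieu and Nguyen [9], which we spell out to obtain the exact level.

**Lemma 12 (Exactness for Light Positive Supports).** *Let $w^\top x\le\beta$ be valid for $\mathcal F$, and suppose that $\sum_{i\in S(w)}x_i<D$ for all $x\in P$. Then $w^\top x\le\beta$ is valid for $\mathrm{SoS}_D$.*

*Proof.* Put $S=S(w)$. If $U\subseteq S$ and $|U|=D$, then $\tilde{\mathbb E}[x_U^2]=0$, since otherwise $y^{x_U}$ would be a point of $P$ with $D$ ones in $S$. By Cauchy–Schwarz, $\tilde{\mathbb E}$ vanishes on every monomial of degree at most $2D$ that contains at least $D$ variables from $S$.

Let $Z=\{x\in\{0,1\}^n:\sum_{i\in S}x_i<D\}$. The coefficient of $x_U$ in a multilinear polynomial $g$ is $\sum_{U'\subseteq U}(-1)^{|U\setminus U'|}g(\mathbf 1_{U'})$. If $g$ vanishes on $Z$, this coefficient is zero whenever $|U\cap S|<D$. Therefore two polynomials of degree at most $2D$ that agree on $Z$ have the same pseudo-expectation.

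For $T\subseteq S$ with $|T|<D$, define
$$\chi_T=\sum_{T\subseteq U\subseteq S,\ |U|<D}(-1)^{|U\setminus T|}x_U .$$
This polynomial has degree at most $D-1$. On $Z$ it is the indicator of $\{i\in S:x_i=1\}=T$. Consequently,
$$\sum_T\tilde{\mathbb E}[\chi_T^2]=1,\qquad\sum_T\tilde{\mathbb E}[\chi_T^2x]=\tilde{\mathbb E}[x],\qquad\tilde{\mathbb E}[\chi_T^2x_i]=[i\in T]\,\tilde{\mathbb E}[\chi_T^2]\quad(i\in S).$$
By Cauchy–Schwarz, a set $T$ with $\tilde{\mathbb E}[\chi_T^2]=0$ contributes nothing to the second sum.

Thus $\tilde{\mathbb E}[x]$ is a convex combination of points $y=y^{\chi_T}$, each of which is integral on $S$. Since $w\le0$ outside $S$, Lemma 11 gives $w^\top y\le w^\top\lfloor y\rfloor\le\beta$ for each of them. ∎

## 4 Proof of Theorem 5

The proof has two steps.

1. In Section 4.1 we bound the mass on the positive support of a cut in terms of its right-hand side.
2. In Section 4.2 we treat small right-hand sides by Lemma 12 and large ones by scaling. This case distinction is the one used in [1, 15, 8].

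### 4.1 Structure of CG Cuts

**Lemma 13 (Mass on the Positive Support).** *Let Assumption 3 hold and let $j\ge0$. If $j\ge1$, suppose that all unit vectors lie in $\mathcal F$. Then every CG cut $w^\top x\le\beta$ of $P^{(j)}$ satisfies*
$$\sum_{i\in S(w)}x_i<2^j(k+1)(\beta+1)\qquad\text{for all }x\in P.$$

*Proof.* Let $x\in P$. Let $y$ agree with $x$ on $S(w)$ and vanish elsewhere. For each row $\ell$,
$$(Ay)_\ell\le\sum_iA^+_{\ell i}x_i\le b_\ell+\sum_iA^-_{\ell i}\le(k+1)b_\ell .$$
Hence $y/(k+1)\in P$.

If the unit vectors are feasible, then $\frac12P^{(r)}\subseteq P^{(r+1)}$ for every $r$, as in the packing case [5, Lemma 7]. Indeed, let $z\in P^{(r)}$, so that $z/2\in P^{(r)}$, and let $v^\top x\le\gamma$ be a CG cut of $P^{(r)}$. If $\gamma\ge1$, then $v^\top z/2<(\gamma+1)/2\le\gamma$. Otherwise $\gamma=0$, the unit vectors force $v\le0$, and the cut again holds at $z/2$.

It follows that $y/(2^j(k+1))\in P^{(j)}$. Since $w$ is integral,
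$$\sum_{i\in S(w)}x_i\le w^\top y<2^j(k+1)(\beta+1).\qquad∎$$

### 4.2 Scaling and the Approximation Guarantee

*Proof of Theorem 5.* We prove both parts together, taking $t=1$ for part 1. Let $x^*\in\mathrm{SoS}_D$ and $\phi=d/(d+1)$. We show by induction that $\phi^jx^*\in P^{(j)}$ for $0\le j\le t$. The case $j=0$ is clear.

Suppose that the claim holds for some $j<t$. Then $\phi^{j+1}x^*\in P^{(j)}$ by convexity. Let $w^\top x\le\beta$ be a CG cut of $P^{(j)}$. Since the origin is feasible, $\beta\ge0$.

*Case $\beta\ge d$.* By induction, $w^\top(\phi^{j+1}x^*)<\phi(\beta+1)\le\beta$.

*Case $\beta\le d-1$.* Lemma 13 gives $\sum_{i\in S(w)}x_i<2^j(k+1)d\le D$ on $P$. The cut is valid for $\mathcal F$, so $w^\top x^*\le\beta$ by Lemma 12. Since $\beta\ge0$, it also holds at $\phi^{j+1}x^*$.

Hence $\phi^tx^*\in P^{(t)}$ and $c^\top x^*\le\phi^{-t}\,\mathrm{OPT}^{(t)}$. Finally, $\mathrm{OPT}\le\mathrm{OPT}_D$ because $\mathcal F\subseteq\mathrm{SoS}_D$. ∎

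## 5 Proofs of Theorems 8 and 9

### 5.1 Trees of Knapsack Rows

We use the following case of Grigoriev's knapsack theorem.

**Lemma 14 (Grigoriev [6]; see also [12, Appendix C]).** *Let $l\ge1$ be an integer and $l-1<\rho<l$. On multilinear polynomials in $\zeta_1,\dots,\zeta_{2l}$, define the linear functional $\mathcal G[\zeta_T]=\binom\rho{|T|}/\binom{2l}{|T|}$. Then $\mathcal G[p^2]\ge0$ if $\deg p\le l$, and $\mathcal G[p\,(\rho-\sum_i\zeta_i)]=0$ if $\deg p<2l$.*

Let $l\ge2$, let $\rho\in(l-1,l)$ be rational, and put $\theta=\rho/(k+1)$. Take the complete $2l$-ary tree of height $h$, with one variable for each node. For every internal node $v$, impose
$$\sum_{u\text{ child of }v}x_u-k\theta\,x_v\le\theta.\tag{1}$$
After clearing denominators, these are $k$-slack bounded generalized Horn rows.

**Lemma 15 (Knapsack Trees).** *For the system (1), the set $\mathrm{SoS}_{l-1}$ contains a point with $x_v=(\rho/2l)^{\operatorname{depth}(v)}$ for all $v$.*

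*Proof.* Attach a Boolean variable $\zeta_u$ to each non-root node $u$, and group siblings into blocks. Substitute for $x_v$ the product of the variables $\zeta_u$ on the path from the root to $v$. Define $\tilde{\mathbb E}$ by applying the tensor product of one copy of $\mathcal G$ for each block. The first moments are as stated.

Kronecker products of positive semidefinite matrices are positive semidefinite. So $\tilde{\mathbb E}$ is nonnegative on the square of any polynomial that has degree at most $l$ in each block. Each $x_v$ has degree at most one in each block. For $\deg p\le l-1$, this covers $p^2$, $p^2x_v=(px_v)^2$ and $p^2(1-x_v)=(p(1-x_v))^2$.

After substitution, the slack of (1) equals
$$\theta(1-x_v)+x_v\Big(\rho-\sum_{u\text{ child of }v}\zeta_u\Big).$$
Multiply by $p^2$. The first term has nonnegative pseudo-expectation, and the second has pseudo-expectation zero by Lemma 14. ∎

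*Proof of Theorem 8(1) and (2).* For (1), take $h=1$ and $l=(k+1)(d+1)$, so that $\theta<d+1$. Use the integer objective
$$\sum_{u\text{ leaf}}x_u-k(d+1)\,x_{\rm root}.$$
It is at most $\theta$ on $P$, so $\mathrm{OPT}^{(1)}\le d$. Lemma 15 gives $\mathrm{OPT}_{l-1}\ge\rho-k(d+1)$, which tends to $d+1$ as $\rho\to l$.

For (2), take $l=k+1$ and $\rho=k+\frac12$, and maximize the sum of the leaf variables. Now $\theta<1$, so $\sum_{u\text{ child of }v}x_u\le kx_v$ holds on $P^{(1)}$. Hence $\mathrm{OPT}^{(1)}\le k^h$, while $\mathrm{OPT}_k\ge(k+\frac12)^h$. Let $h$ grow. ∎

### 5.2 Weak Packing Rows

Call $M\sum_{i\in B}x_i\le M|B|-1$ a *weak row*, where $B\ne\emptyset$. For every integer $M\ge1$, it says that some variable in $B$ is zero. Such rows are known to be difficult for SoS when $M$ is large [11, 15]. The next lemma extends this observation to min-closed systems.

**Lemma 16 (Weak Rows).** *Let $0<\delta<1$. Consider a system in $n$ variables that consists of min-closed rows satisfied by $\mathbf 1$ and of one or more weak rows with $M\ge1+(n+1)^{2n}/\delta$. Suppose that every set of at most $D$ variables is identically $1$ at some point of $\mathcal F$. Then $(1-\delta)\mathbf 1+\delta\bar z\in\mathrm{SoS}_D$ for some $\bar z\in[0,1]^n$.*

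*Proof.* Define the Möbius function on $\mathcal L=\mathcal F\cup\{\mathbf 1\}$ by $\mu(\mathbf 1)=1$ and $\sum_{z'\in\mathcal L,\,z'\ge z}\mu(z')=0$ for $z\in\mathcal F$.

For $|T|\le D$, min-closedness gives a least point $z^T\in\mathcal F$ with ones on $T$. On $\mathcal L$, the monomial $x_T$ is the indicator of $z\ge z^T$, so $\sum_{z\in\mathcal L}\mu(z)x_T(z)=0$. By linearity,
$$p(\mathbf 1)=-\sum_{z\in\mathcal F}\mu(z)p(z)\qquad(\deg p\le D).$$

Let $\Gamma=\sum_{z\in\mathcal F}|\mu(z)|\ge1$. By the recursion, $|\mu(z)|$ is at most the number of strictly increasing chains from $z$ to $\mathbf 1$. A chain is determined by the step at which each coordinate first equals $1$, so $\Gamma\le(n+1)^n$. Let $\nu$ be the distribution $|\mu|/\Gamma$ on $\mathcal F$. Cauchy–Schwarz gives $p(\mathbf 1)^2\le\Gamma^2\,\mathbb E_\nu[p^2]$.

Set $\tilde{\mathbb E}[g]=(1-\delta)g(\mathbf 1)+\delta\,\mathbb E_\nu[g]$. This is a true expectation on $\mathcal L$, so only the weak rows need checking. The slack $g$ of a weak row is $-1$ at $\mathbf 1$ and at least $M-1$ on $\mathcal F$. Thus
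$$\tilde{\mathbb E}[p^2g]\ge\big(\delta(M-1)-\Gamma^2\big)\,\mathbb E_\nu[p^2]\ge0.\qquad∎$$

*Proof of Theorem 8(3).* Let $N=2^{t-1}+1$. On the variables $x_1,\dots,x_N,y$, impose $x_i+x_j-y\le1$ for all $i<j$, and one weak row on $x_1,\dots,x_N$. The system is $1$-slack bounded, and all unit vectors are feasible.

For $0\le r\le t-1$, we claim that $P^{(r)}$ satisfies $\sum_{i\in T}x_i-(|T|-1)y\le1$ whenever $|T|=2^r+1$. For $r=0$ these are the given rows. Suppose that the claim holds for size $s=2^r+1$, and let $|T|=2s-1$. Averaging over the $s$-subsets of $T$ and using $y\ge0$ gives
$$\sum_{i\in T}x_i-(2s-2)y\le2-1/s .$$
Rounding proves the claim for $r+1$.

Combine the inequality for $T=[N]$, with weight $\frac{N-2}{N-1}$, and $\sum_ix_i<N$, with weight $\frac1{N-1}$. This shows that the objective $\sum_ix_i-(N-2)y$ is less than $2$ on $P^{(t-1)}$. Hence $\mathrm{OPT}^{(t)}\le1$.

Any $N-1$ variables omit some $x_i$, and setting all variables except $x_i$ to $1$ is feasible. The objective equals $2$ at $\mathbf 1$. Lemma 16, with $\delta$ small, makes $\mathrm{OPT}_{N-1}$ exceed any prescribed $\alpha<2$. ∎

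### 5.3 Implications

Both rank-two statements follow from the next lemma.

**Lemma 17 (Trading One Round for Slack).** *Consider a generalized Horn system in which every row is either $k$-slack bounded or of the form $a^\top x-ry\le0$, with $a\ge0$ and $1\le r\le k$. Replace each row of the second kind by*
$$(r+1)\,a^\top x-r^2y\le r .$$
*Every row keeps its Boolean solutions, the new system is $k$-slack bounded, and its relaxation $Q$ satisfies $Q^{(2)}\subseteq P^{(1)}$.*

*Proof.* On Boolean points, both rows say $a^\top x\le r$ if $y=1$, and $a^\top x=0$ if $y=0$. Slack boundedness follows from $r^2\le kr$. On $Q$ we have $a^\top x-ry\le r/(r+1)<1$, so $Q^{(1)}\subseteq P$. Taking the closure preserves inclusion. ∎

*Proof of Theorem 9.* Let $B_1,\dots,B_{q^3}\subseteq\mathbb F_q^2$ be the graphs of the polynomials of degree at most two, as in the superimposed codes of Kautz and Singleton [10]. Each graph has $q$ points, two graphs share at most two points, and each point lies on $q^2$ graphs.

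For each point $i$, introduce a chain of variables $x_{i,0}\le x_{i,1}\le\dots\le x_{i,q^2}$. If $B_\ell$ is the $r$-th graph through $i$, write $\underline x_{i\ell}=x_{i,r-1}$ and $\overline x_{i\ell}=x_{i,r}$. For each $\ell$, introduce a variable $y_\ell$ and the rows
$$y_\ell\le\overline x_{i\ell}\quad(i\in B_\ell),\qquad M\sum_{i\in B_\ell}\underline x_{i\ell}\le Mq-1,$$
where $M=1+2(n+1)^{2n}$. The objective is $\sum_\ell y_\ell$.

*The closure.* The integer linear form $y_\ell-\sum_{i\in B_\ell}(\overline x_{i\ell}-\underline x_{i\ell})$ is at most $1$ on $P$. Equality would force $y_\ell=1$ and $\underline x_{i\ell}=\overline x_{i\ell}=1$ for all $i\in B_\ell$, which the weak row excludes. So the form is at most $0$ on $P^{(1)}$. Summing over $\ell$ and telescoping along the chains gives
$$\sum_\ell y_\ell\le\sum_i(x_{i,q^2}-x_{i,0})\le q^2 .$$

*The SoS value.* Set at most $(q-1)/2$ variables to $1$, close this set under the implications, and set all other variables to $0$. Fix $\ell$ and consider the $q$ variables $\underline x_{i\ell}$. A chosen chain variable forces at most one of them. A chosen $y_{\ell'}$ with $\ell'\ne\ell$ forces at most two, and $y_\ell$ forces none. At most $q-1$ are forced in total, so the point is feasible. Lemma 16 with $\delta=\frac12$ gives $\mathrm{OPT}_{(q-1)/2}\ge q^3/2$.

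For the rank-two statement, apply Lemma 17 with $k=1$. The hypotheses of Lemma 16 are unaffected. ∎

## 6 Proof of Theorem 10

The reduction has three steps.

1. Section 6.1 expresses the lattice problem as a system of small equations in Boolean unknowns $\xi$.
2. Section 6.2 builds a Horn system whose variables describe partial information about $\xi$. The objective rewards specifying the value of a random hash of $\xi$.
3. Section 6.3 shows that, on $P^{(1)}$, specifying the hash almost always specifies every bit of $\xi$. In a no-instance, two further cuts forbid this. Section 6.4 computes the resulting gap.

### 6.1 Adder Systems

Let $\|a\|_{\mathbb Z}$ be the distance from $a$ to the nearest integer.

**Definition 18 (Adder Systems and Witnesses).** An *adder system* $H\xi=e$ consists of equations of the forms
$$\xi_i+\xi_j=\xi_{i'}+2\xi_{j'},\qquad\xi_i=\xi_j,\qquad\xi_i=0,\qquad\xi_i=1,$$
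each in distinct variables. A *witness* for a system $H\xi=e$ with integer data is a real vector $\lambda$ such that
$$\sum_i\|(H^\top\lambda)_i\|_{\mathbb Z}<\|\lambda^\top e\|_{\mathbb Z}.$$

**Lemma 19 (From Lattices to Adder Systems).** *An instance of $\mathrm{GapCVP}_{35N^{5/2}}$ can be turned in polynomial time into an adder system that has a Boolean solution in the yes case and a witness in the no case.*

This is a routine consequence of a theorem of Håstad [7]. The proof is in Appendix B.

### 6.2 The Horn System

Fix an adder system with $m$ equations in $s$ unknowns. By adding unused unknowns, we may assume that $s=2^h\ge m$ with $h\ge1$. Let $L\ge1$ be an integer parameter. A *form* is an $\mathbb F_2$-linear function on $\Omega=\mathbb F_2^s$. We also write $\xi_i$ for the $i$-th coordinate form.

**Hashing.** We arrange Toeplitz hash functions [14] in a tree, as in [17]. A *seed* $\sigma$ consists of bits $\sigma^r_a$ for $1\le r\le h$ and $-L<a<L$. It assigns an $L$-tuple of forms to each node of a complete binary tree with leaves $1,\dots,s$. Leaf $i$ receives $(\xi_i,0,\dots,0)$. A node of height $r$ whose children carry $u$ and $v$ receives the tuple $g$ given by
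$$g_j=u_j+\sum_{p=1}^L\sigma^r_{j-p}\,v_p\qquad(1\le j\le L).\tag{2}$$
Let $V_\sigma$ be the span of the forms at the root. Let $W(\sigma,i)$ be the set of forms carried by the nodes on the path from the root to leaf $i$ and by their siblings. Then $|W(\sigma,i)|\le(2h+1)L$.

**Variables.** A space of forms is *admissible* if it is spanned by a subset of some $W(\sigma,i)$. The *cells* of a space $V$ are the classes of points of $\Omega$ on which all forms of $V$ agree. An *event* is a nonempty union of at most four cells of one admissible space.

There is one variable $x(E)$ for each event $E\subseteq\Omega$, and $x(\emptyset)$ denotes the constant $0$. Given sets $E_1,E_2,\dots$, we abbreviate $x_1=x(E_1)$, $x_{12}=x(E_1\cup E_2)$, and so on.

**Rows.** There are three families.

- **(H1)** For any two disjoint events whose union is an event, impose $x_1+x_2\le x_{12}$.
- **(H2)** For every ordered triple of pairwise disjoint events whose nonempty unions are all events, impose
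$$x_{12}+x_{13}\le1+x_1,\qquad x_{12}+x_{13}+x_{23}\le2x_{123}.$$
- **(H3)** Write the adder system as $2m$ inequalities $a^\top\xi\le a_0$. For each of them, each seed $\sigma$ and each cell $C$ of $V_\sigma$, impose
$$\sum_ia_i^+\,x(C\cap\{\xi_i=1\})+\sum_ia_i^-\,x(C\cap\{\xi_i=0\})\le\Big(a_0+\sum_ia_i^-\Big)x(C).$$

Each set in (H3) is empty or an event. Inspecting Definition 18 shows that $0\le a_0+\sum_ia_i^-\le3$, that $\sum_i|a_i|\le5$, and that at most four of the $a_i$ are nonzero. After collecting equal variables, all rows therefore have the form required in Theorem 10(1). They also satisfy the hypothesis of Lemma 17 with $k=3$.

There are $2^{O(hL)}$ seeds, admissible spaces and events. Equality and disjointness of unions of boundedly many affine subspaces can be tested by Gaussian elimination and inclusion–exclusion. So the system can be constructed in time $2^{O(hL)}$.

**Objective.** If all cells of $V$ are events, put $\omega(V)=\sum_{C\text{ cell of }V}x(C)$. We maximize
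$$c^\top x=\mathbb E_\sigma\,\omega(V_\sigma),$$
where $\sigma$ is uniformly random. Clearly $c\ge0$.

If $\xi$ is a Boolean solution of the adder system, then $x(E)=[\xi\in E]$ satisfies all rows and has value $1$. Hence $\mathrm{OPT}\ge1$ in that case.

### 6.3 Consequences of Rank-One Cuts

Fix $x\in P^{(1)}$, and define
$$\Delta(V,f)=\omega(V)-\omega(V+\langle f\rangle).$$
Informally, this is the weight of the situations in which the values of $V$ are specified and the value of $f$ is not.

By (H1), $\Delta(V,f)\ge0$ whenever it is defined. Adding generators one at a time shows that $0\le\omega(V)\le x(\Omega)\le1$ for admissible $V$.

**Lemma 20 (Halving).** *Let $V$ be spanned by a subset of $W(\sigma,i)$, and let $f,g\in W(\sigma,i)$. Then*
$$\Delta(V+\langle g\rangle,f)+\Delta(V+\langle g+f\rangle,f)\le\Delta(V,f).$$
*In particular, $\Delta(V+\langle g\rangle,f)\le\Delta(V,f)$.*

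*Proof.* Consider a triple as in (H2). Add its three rows of the first type with weight $\frac14$ each, and its row of the second type with weight $\frac12$. With $x\ge0$, this gives
$$x_{12}+x_{13}+x_{23}-x_{123}-x_1-x_2-x_3\le\tfrac34\qquad\text{on }P.$$
Hence, on $P^{(1)}$,
$$x_{12}+x_{13}+x_{23}\le x_{123}+x_1+x_2+x_3.\tag{3}$$
This is an instance of the 3-monotonicity inequality for capacities [2]. If one of the three sets is empty, (3) holds as an identity.

Let $U=V+\langle f,g\rangle$, which is admissible. The values of $(f,g)$ split a cell of $V$ into four sets $E_1,\dots,E_4$, each of which is empty or a cell of $U$. Apply (3) to the triples $(E_1,E_2,E_3\cup E_4)$, $(E_1,E_3,E_4)$ and $(E_2,E_3,E_4)$. The sum of the three inequalities is
$$x_{12}+x_{13}+x_{14}+x_{23}+x_{24}+x_{34}\le x_{1234}+2(x_1+x_2+x_3+x_4).$$
The six sets on the left are the parts into which $f$, $g$ and $g+f$ split the cell. Summing over the cells of $V$ gives
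$$\omega(V+\langle f\rangle)+\omega(V+\langle g\rangle)+\omega(V+\langle g+f\rangle)\le\omega(V)+2\omega(U),$$
which rearranges to the claim. ∎

**Lemma 21 (The Hash Determines Each Bit).** *For every $i$, we have $\mathbb E_\sigma\,\Delta(V_\sigma,\xi_i)\le hL\,2^{-L}$.*

*Proof.* Fix an internal node of height $r$ on the path to leaf $i$, with tuples $g,u,v$ as in (2). Fix $p\in[L]$, and put
$$Y_j=\langle v_1,\dots,v_{p-1},g_1,\dots,g_j\rangle\qquad(0\le j\le L).$$

For $j\ge1$, consider the effect of flipping the seed bit $\sigma^r_{j-p}$. The tuples $u$ and $v$ do not change. Each $g_{j'}$ with $j'<j$ changes by $0$ or by one of $v_1,\dots,v_{p-1}$, so $Y_{j-1}$ does not change. The form $g_j$ becomes $g_j+v_p$.

Pair the seeds by this flip and apply Lemma 20 to each pair. This gives $\mathbb E\,\Delta(Y_j,v_p)\le\frac12\,\mathbb E\,\Delta(Y_{j-1},v_p)$. Since $\Delta(Y_0,v_p)\le1$,
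$$\mathbb E_\sigma\,\Delta(Y_L,v_p)\le2^{-L}.\tag{4}$$

Now fix $\sigma$. Start from $U=V_\sigma$ and descend towards leaf $i$. At each internal node, add $v_1,\dots,v_L$ to $U$ in this order. If $U$ contains the tuple $g$ on arrival, then by (2) it contains both $u$ and $v$ afterwards. By induction, $U$ contains the tuple of every node at which we arrive. The final space $U^*$ therefore contains $V_\sigma+\langle\xi_i\rangle$, and
$$\Delta(V_\sigma,\xi_i)\le\omega(V_\sigma)-\omega(U^*).$$

The right-hand side telescopes into $hL$ terms $\Delta(U,v_p)$. In each term, $U$ contains the corresponding space $Y_L$, and both spaces are spanned by subsets of $W(\sigma,i)$. Repeated use of the last statement of Lemma 20 gives $\Delta(U,v_p)\le\Delta(Y_L,v_p)$. Take expectations and apply (4). ∎

**Lemma 22 (Cuts from a Witness).** *If the adder system has a witness, then $\omega(V_\sigma)\le2m\sum_{i=1}^s\Delta(V_\sigma,\xi_i)$ for every seed $\sigma$.*

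*Proof.* Adding an integer vector to a witness gives a witness, so we may assume that $\lambda\in[-\frac12,\frac12]^m$. Obtain $w\in\mathbb Z^s$ by rounding each entry of $H^\top\lambda$ to a nearest integer, and put
$$\epsilon=\|w-H^\top\lambda\|_1,\qquad\theta=\lambda^\top e,\qquad\beta=\lfloor\theta\rfloor .$$
The witness condition says that $\beta<\theta-\epsilon\le\theta+\epsilon<\beta+1$.

Fix a cell $C$ of $V_\sigma$, and consider the integer linear expressions
$$z=x(C),\quad y_i=x(C\cap\{\xi_i=1\}),\quad\delta_i=z-y_i-x(C\cap\{\xi_i=0\}),\quad\delta=\sum_i\delta_i .$$
On all of $P$, (H1) gives $\delta_i\ge0$ and $0\le y_i\le z\le1$. A row of (H3) reads $a^\top y-a_0z\le\sum_ia_i^-\delta_i$, and its right-hand side is at most $2\delta$. Thus $\|Hy-ez\|_\infty\le2\delta$, and
$$|w^\top y-\theta z|\le|\lambda^\top(Hy-ez)|+\epsilon z\le m\delta+\epsilon z .$$
It follows that, on $P$,
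$$\begin{aligned}w^\top y-\beta z-m\delta&\le(\theta+\epsilon-\beta)\,z<1,\\(\beta+1)z-w^\top y-m\delta&\le(\beta+1-\theta+\epsilon)\,z<1 .\end{aligned}$$
Both left-hand sides have integer coefficients, so both are at most $0$ on $P^{(1)}$. Adding them gives $z\le2m\delta$. Now sum over the cells $C$. ∎

### 6.4 The Gap

*Proof of Theorem 10.* Apply Lemma 19 and then the construction of Section 6.2. Take $L=h^\kappa$ for a fixed integer $\kappa>1/\eta$, so that $\kappa\ge2$. The resulting instance has size $2^{O(h^{\kappa+1})}$, which is quasi-polynomial in the input length.

In the yes case, $\mathrm{OPT}\ge1$. In the no case, Lemmas 21 and 22 give
$$\mathrm{OPT}^{(1)}\le2s^2hL\,2^{-L}=2^{-(1-o(1))L}.$$
On the other hand,
$$(\log n)^{1-\eta}=O\big(h^{(\kappa+1)(1-\eta)}\big)=o(L).$$
By padding, we may assume that $h$ exceeds a suitable constant. A $2^{(\log n)^{1-\eta}}$-approximation is then at least $1$ in the yes case and less than $1$ in the no case. This proves part 1. Part 2 follows from Lemma 17 with $k=3$. ∎

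## 7 Discussion and Future Work

Theorems 5 and 8 determine the worst-case ratio between level-$D$ SoS and the first closure of a $k$-slack bounded system. It equals $1+1/\lfloor D/(k+1)\rfloor$ for $D>k$, and is infinite for $D\le k$. Parts 1 and 3 of Theorem 8 allow one negative objective coefficient, so the corresponding exact values for $c\ge0$ remain to be found.

Theorem 10 is conditional, and its reduction has quasi-polynomial size. A reduction of polynomial size would need a weaker assumption. The hard instances also use zero-capacity rows with several premises, such as $x_1+x_2\le y$. When only two-variable implications are added, Theorem 9 rules out the SoS relaxation but says nothing about other algorithms.

**Question 23 (Implications Beyond SoS).** Is there a PTAS for the first closure of systems that consist of $k$-slack bounded rows and rows $x-y\le0$?

## A Background: The SoS Relaxation

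All polynomials are reduced by $x_i^2=x_i$, so they are identified with functions on $\{0,1\}^n$. See [13] for an introduction to the hierarchy.

**Definition 24 (Level-$D$ Pseudo-Expectation).** A *level-$D$ pseudo-expectation* is a linear functional $\tilde{\mathbb E}$ on multilinear polynomials of degree at most $2D+1$ such that
$$\tilde{\mathbb E}[1]=1,\qquad\tilde{\mathbb E}[p^2]\ge0,\qquad\tilde{\mathbb E}[p^2g]\ge0 .$$
Here $p$ ranges over the polynomials of degree at most $D$, and $g$ over the slacks $b_\ell-(Ax)_\ell$, $x_i$ and $1-x_i$. The set $\mathrm{SoS}_D$ consists of the vectors $\tilde{\mathbb E}[x]$.

**Remark 25 (Basic Properties).** Evaluation at a point of $\mathcal F$ is a pseudo-expectation, so $\mathcal F\subseteq\mathrm{SoS}_D$. Dividing the inequalities $\tilde{\mathbb E}[p^2g]\ge0$ by $\tilde{\mathbb E}[p^2]>0$ shows that $y^p\in P$. The case $p=1$ gives $\mathrm{SoS}_D\subseteq P$.

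The bilinear form $(p,p')\mapsto\tilde{\mathbb E}[pp']$ is positive semidefinite on polynomials of degree at most $D$. By Cauchy–Schwarz, $\tilde{\mathbb E}[p^2]=0$ implies $\tilde{\mathbb E}[pp']=0$ for all such $p'$.

## B Proof of Lemma 19

**Theorem 26 (Håstad [7]).** *If $G\in\mathbb R^{N\times N}$ is nonsingular and $\tau\notin G\mathbb Z^N$, then there is $\lambda\ne0$ with $G^\top\lambda\in\mathbb Z^N$ and*
$$\|\lambda^\top\tau\|_{\mathbb Z}\ge\frac{\|\lambda\|_2\operatorname{dist}(\tau,G\mathbb Z^N)}{6N^2+1}.$$

*Proof of Lemma 19.* We first construct a system with large coefficients, and then split it into adder equations.

*Binary encoding.* By Cramer's rule, we can compute an integer $Z\ge1$ of polynomial length such that $\|Gz-\tau\|_2\le\rho$ implies $\|z\|_\infty\le Z$. In the equations $Gz+r=\tau$, substitute
$$z_i=-Z+\sum_{j\ge0:\,2^j\le2Z}2^j\zeta_{ij},\qquad r_i=-\rho+\sum_{j\ge0:\,2^j\le2\rho}2^j\zeta'_{ij}.$$
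This gives an integer system in $(\zeta,\zeta')$ with right-hand side $e=\tau+ZG\mathbf 1+\rho\mathbf 1$. In the yes case it has a Boolean solution.

In the no case, take $\lambda$ from Theorem 26. Then
$$\|\lambda^\top\tau\|_{\mathbb Z}>5\sqrt N\rho\,\|\lambda\|_2\ge5\rho\,\|\lambda\|_1,$$
and hence $\|\lambda^\top e\|_{\mathbb Z}>4\rho\|\lambda\|_1$. In the $\lambda$-combination of the equations, the coefficients of the $\zeta_{ij}$ are integers. The absolute values of the coefficients of the $\zeta'_{ij}$ sum to at most $4\rho\|\lambda\|_1$. So $\lambda$ is a witness.

*Splitting the equations.* Add an unknown $\xi_0$ with the equation $\xi_0=1$, and use it to absorb the constant terms. In each remaining equation, move the negative terms across and expand the coefficients in binary. Each side becomes a sum of distinct terms $2^a\xi_i$, and no unknown occurs on both sides.

While a side contains two terms $2^a\xi_i$ and $2^a\xi_j$, replace them by $2^a\xi_{i'}$ and $2^{a+1}\xi_{j'}$ with fresh unknowns, and record the equation $\xi_i+\xi_j=\xi_{i'}+2\xi_{j'}$. The number $R$ of terms stays fixed, and each step raises the sum of the exponents by one. An exponent that is present remains present, so the largest exponent grows by at most $R$. The process therefore stops after polynomially many steps.

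Each side now has at most one term for each exponent. Record equations that equate the corresponding unknowns of the two sides, reading a missing term as $0$. The recorded equations, together with $\xi_0=1$, form an adder system.

Every Boolean solution of the original system extends to the adder system, because binary expansions are unique. Every original equation is a linear combination of the adder equations. So the $\lambda$-combination above is also a combination of the adder equations, and its multipliers form a witness. ∎
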